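\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\obs}{\operatorname{obs}}
\newcommand{\dv}{\operatorname{div}}

\title{\textbf{Local exact controllability of quadratic mean field games by a localized incentive, and hierarchical control of two-way coupled stochastic parabolic systems}}
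\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two Stackelberg--Nash controllability problems whose optimality systems are not in cascade form. In the first, the followers are a continuum of reflected diffusions playing a mean field game with quadratic Hamiltonian and smooth local coupling. The leader can only modify their running cost in an arbitrarily small open set. We prove that, in any time and any dimension, the population is locally exactly controllable to every classical equilibrium with positive density. In the second, finitely many followers act on two coupled stochastic parabolic equations, observe the first or both components on a common set, and pay the unweighted $L^2$ cost. The leader has one localized drift control and two diffusion controls. If each of the two off-diagonal coefficients has a strict sign on an open subset of the control and observation regions, we prove null controllability for all positive cost parameters and for targets decaying at the final time. This answers a question of Elgrou and Oukdach under one additional sign condition. Both results come from a Carleman estimate that separates a forward from a backward parabolic solution when only one combination of them is observed.
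\end{abstract}

\noindent\textbf{Keywords:} Exact controllability to trajectories; Stackelberg--Nash strategies; Mean field games; Coupled stochastic parabolic systems; Carleman estimates.

\smallskip
\noindent\textbf{AMS Mathematics Subject Classification:} 93B05, 93B07, 91A16, 91A65, 93E20.

\section{Introduction}

In a hierarchical control problem, one agent (the leader) announces a control, and the others (the followers) respond by pursuing objectives of their own. When the response is a Nash equilibrium, one speaks of a Stackelberg--Nash strategy. The basic question is whether a leader confined to a small region can still prescribe the final state exactly.

The subject goes back to Lions \cite{Lions} and D\'iaz and Lions \cite{DL}. Exact results for scalar parabolic equations were obtained in \cite{AFS,AFGS}, and a stochastic version in \cite{OBEM}. The proofs use a cascade structure of the adjoint system: inside the control region, each equation expresses one new unknown in terms of those already observed, as in \cite{GBT}.

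For coupled systems this structure may be lost. The Carleman inequality proposed in \cite{HTP} for followers who observe both components had an incorrect proof, and the corrigendum \cite{HTPc} modifies the followers' functionals; see also \cite{AS}. In the stochastic setting, Elgrou and Oukdach \cite{EO} obtain null controllability, for large cost parameters, when the followers either ignore the first component or pay a cost with an exponentially singular weight. They leave open the unweighted functionals that involve the first component \cite[Section 5]{EO}. The obstacle is that the leader only sees a combination $a_{21}\phi_2-h_1$ of a backward solution $\phi_2$ and a forward solution $h_1$.

The same obstacle appears in the standard model for a large number of stochastic followers, namely a mean field game \cite{LL,HMC}. There the leader has no access to the dynamics, and can only charge a toll or pay a subsidy in a small region. In the planning problem of P.-L. Lions (see \cite{Por}), the final distribution is prescribed by means of a terminal cost on the whole domain. Principal--agent models such as \cite{EMP} optimize incentives rather than impose an exact final state. In \cite{DuLi} the control is localized, but it dictates the drift of the agents, who do not optimize. The Carleman estimates of \cite{ILY} for mean field games use data on both unknowns. To our knowledge, exact controllability by a localized incentive has not been obtained before.

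This paper removes the obstacle in both settings. The idea is to keep the Carleman parameters fixed and use $T-t$ as the small parameter. The time derivative of the weight is then of principal order, and it makes forward and backward solutions almost orthogonal. This yields observability up to a compact remainder. For the stochastic system we remove the remainder by a unique continuation argument. For the mean field game it may leave finitely many directions uncontrolled at first order, and we reach these at second order with fast travelling waves of incentives.

Several ingredients are borrowed. We use the global estimate and the variational construction of controls of Fursikov and Imanuvilov \cite{FI}, the change of variables for quadratic games found in \cite{Gue}, and a second order open mapping argument as in \cite{Ava}, \cite[Chapter 20]{AgSa} and \cite[Chapter 8]{Cor}. Freezing of coefficients, weights of Douglis--Nirenberg type and compactness--uniqueness are classical. The passage from samplewise to adapted controls by conditional expectation is taken from L\"u and Wang \cite{LW}.

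\subsection{Statement of the problems}

Fix $T>0$, a bounded connected open set $G\subset\R^N$, $N\ge1$, with smooth boundary $\Gamma$, and a nonempty open set $G_0\subset G$. Write $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$ and $Q_0=(0,T)\times G_0$. The indicator function of a set $\mathcal S$ is $\chi_{\mathcal S}$.

\medskip\noindent\textbf{A continuum of followers.} Each follower chooses the drift $v$ of a diffusion $dX_t=v_t\,dt+\sqrt2\,dW(t)$ reflected on $\Gamma$, and different followers have independent noises. Given the density $\varrho$ of the population and the leader's incentive $u\in L^\infty(Q_0)$, a follower minimizes
\[
\E\int_0^T\Big[\tfrac14|v_t|^2+F(t,X_t,\varrho(t,X_t))+(u\chi_{G_0})(t,X_t)\Big]dt+\E\,g(X_T,\varrho(T,X_T)).
\]
We assume $F\in C^\infty(\overline Q\times(0,\infty))$ and $g\in C(\overline G\times(0,\infty))$. Nash equilibria are described by $v=-2\nabla V$ and the system \cite{LL}
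\begin{equation}\label{mfg}
\begin{cases}
-\partial_tV-\Delta V+|\nabla V|^2=F(t,x,\varrho)+u\chi_{G_0}&\text{in }Q,\\
\partial_t\varrho-\Delta\varrho-2\dv(\varrho\nabla V)=0&\text{in }Q,\\
\partial_\nu V=\partial_\nu\varrho=0&\text{on }\Sigma,\\
\varrho(0)=\varrho_0,\quad V(T)=g(x,\varrho(T))&\text{in }G.
\end{cases}
\end{equation}
By an \emph{equilibrium} we mean a solution of \eqref{mfg} of the following kind: $V$, $\partial_tV$ and $D^2V$ belong to $L^p(Q)$ for all $p<\infty$, and $\varrho\in C([0,T];L^2(G))\cap L^2(0,T;H^1(G))$ is a weak solution bounded above and below by positive constants.

\medskip\noindent\textbf{Finitely many followers.} This is the setting of \cite{EO}. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathcal F$ indicates spaces of adapted processes. Let $A=(a_{jl})\in L^\infty_{\mathcal F}(0,T;L^\infty(G;\R^{2\times2}))$ and $e_1=(1,0)^\top$, and let $G_1,\dots,G_m,\cO_d$ be nonempty open subsets of $G$. The state $y=(y_1,y_2)^\top$ solves
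\begin{equation}\label{spde}
\begin{cases}
dy-\Delta y\,dt=\Big[Ay+e_1\Big(u_1\chi_{G_0}+\sum_{i=1}^mv_i\chi_{G_i}\Big)\Big]dt+(u_2,u_3)^\top dW(t)&\text{in }Q,\\
y=0\ \text{ on }\Sigma,\qquad y(0)=y^0\ \text{ in }G.
\end{cases}
\end{equation}
The leader chooses $(u_1,u_2,u_3)\in\mathscr U=L^2_{\mathcal F}(0,T;L^2(G_0)\times L^2(G)^2)$ at the cost $J=\frac12|(u_1,u_2,u_3)|^2_{\mathscr U}$. Follower $i$ chooses $v_i\in\mathscr H_i=L^2_{\mathcal F}(0,T;L^2(G_i))$ at the cost
\begin{equation}\label{Ji}
J_i=\frac{\alpha_i}2\,\E\iint_{(0,T)\times\cO_d}\big(|y_1-y^i_{1,d}|^2+q|y_2-y^i_{2,d}|^2\big)dx\,dt+\frac{\beta_i}2\,|v_i|^2_{\mathscr H_i}.
\end{equation}
Here $\alpha_i,\beta_i>0$, $q\ge0$ and $y^i_d\in L^2_{\mathcal F}(0,T;L^2(\cO_d;\R^2))$. The values $q=1$ and $q=0$ give the functionals $J^2_i$ and $J^3_i$ left open in \cite{EO}. A Nash equilibrium is an $m$-tuple in which each $v_i$ minimizes $J_i$ when the other controls are fixed.

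\subsection{The main results}

Our principal result concerns the mean field game.

\begin{thm}\label{thm1}
Let $(\overline V,\overline\varrho)\in C^{1,2}(\overline Q)^2$ solve \eqref{mfg} with $u=0$, where $\overline\varrho(0)$ is a probability density and $\overline\varrho>0$ on $\overline Q$. Then there exist $\varepsilon_0,C>0$ with the following property. For every probability density $\varrho_0$ with $|\varrho_0-\overline\varrho(0)|_{L^\infty(G)}\le\varepsilon_0$, there are an incentive $u\in L^\infty(Q_0)$ and an associated equilibrium $(V,\varrho)$ such that
\[
\varrho(T,\cdot)=\overline\varrho(T,\cdot)\quad\text{in }G
\]
and
\[
|u|_{L^\infty(Q_0)}+|V-\overline V|_{L^\infty(Q)}+|\varrho-\overline\varrho|_{L^\infty(Q)}\le C|\varrho_0-\overline\varrho(0)|^{1/2}_{L^\infty(G)}.
\]
If $F$ and $g$ are nondecreasing in the density, then $(V,\varrho)$ is the only equilibrium associated with $u$ and $\varrho_0$.
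\end{thm}

For the system \eqref{spde}, we assume that there are a nonempty open set $\cO_0\subset G_0\cap\cO_d$, a number $a_0>0$ and signs $\varsigma_1,\varsigma_2\in\{-1,1\}$ such that, almost surely,
\begin{equation}\label{sign}
\textnormal{(i)}\ \ \varsigma_1a_{21}\ge a_0,\qquad\qquad\textnormal{(ii)}\ \ \varsigma_2a_{12}\ge a_0\qquad\text{in }(0,T)\times\cO_0.
\end{equation}

\begin{thm}\label{thm2}
Assume \eqref{sign}, and let $q\ge0$ and $\alpha_i,\beta_i>0$ be arbitrary. Then there exist $\mu,C>0$ with the following property, where $\rho(t)=e^{\mu/(T-t)}$. For every $y^0\in L^2(G;\R^2)$ and all targets such that
\[
\mathcal D:=|y^0|^2_{L^2(G)}+\sum_{i=1}^m\E\iint_{(0,T)\times\cO_d}\rho^2|y^i_d|^2dx\,dt<\infty,
\]
there is a leader control in $\mathscr U$ which, together with its unique Nash equilibrium for \eqref{Ji}, gives
\[
y(T,\cdot)=0\quad\text{in }G,\quad\mathbb P\text{-a.s.}
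\]
Exactly one such leader control minimizes $J$, and it satisfies $J\le C\mathcal D$.
\end{thm}

\begin{rmk}
Theorem \ref{thm1} places no restriction on $G_0$, on $T$ or on the size of the coupling. The reference equilibrium need not be stationary or stable. Monotonicity is used only for the uniqueness statement. The incentive is allowed to take both signs.
\end{rmk}

\begin{rmk}
Condition \eqref{sign}(i), the common observation set and the global controls $u_2,u_3$ are as in \cite{EO}, and the decay of the targets is as in \cite[Theorem 1.2]{EO}. We need neither large $\beta_i$ nor $G_0\cap G_i=\emptyset$. Condition \eqref{sign}(ii) is additional, and we do not settle the question of \cite{EO} without it. Our local argument does need it: if $q=0$ and $a_{12}=0$ in $\cO_0$, the component $h_2$ of the adjoint state leaves no trace on $\phi_1$ in that set.
\end{rmk}

Section \ref{sec2} characterizes the equilibria and puts both problems in a common form. Section \ref{sec3} contains the Carleman estimates. The two theorems are proved in Section \ref{sec4}, and Section \ref{sec5} lists some open questions.

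\section{Nash equilibria}\label{sec2}

\subsection{A continuum of followers}

Let $\sD=\operatorname{diag}(1,-1)$. Following \cite{Gue}, we use the unknowns $y_1=\varrho e^V$ and $y_2=e^{-V}$. They transform the equations in \eqref{mfg} into
\begin{equation}\label{hc}
\partial_ty-\sD\Delta y+\big(F(t,x,y_1y_2)+u\chi_{G_0}\big)\sD y=0\ \text{ in }Q,\qquad\partial_\nu y=0\ \text{ on }\Sigma.
\end{equation}
Let $\overline y$ correspond to $(\overline V,\overline\varrho)$. Its components are positive on $\overline Q$, and they are smooth in $Q$ by interior regularity for the forward and backward heat operators.

\begin{prop}\label{propmfg}
Let $u\in L^\infty(Q_0)$, and let $y\in C([0,T];L^2(G)^2)\cap L^2(0,T;H^1(G)^2)$ be a weak solution of \eqref{hc} whose components are bounded above and below by positive constants. If $y_1(0)y_2(0)=\varrho_0$ and $y(T)=\overline y(T)$, then $(V,\varrho)=(-\log y_2,y_1y_2)$ is an equilibrium, and $\varrho(T)=\overline\varrho(T)$. If $F$ and $g$ are nondecreasing in the density, there is no other equilibrium.
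\end{prop}

\begin{proof}
The function $y_2-\overline y_2$ solves a backward heat equation with bounded source and zero final value. Maximal $L^p$ regularity gives the required regularity of $V$, and the first equation of \eqref{mfg} follows from the chain rule. In the weak sense, with no flux through $\Gamma$,
\[
\partial_t(y_1y_2)=\dv(y_2\nabla y_1-y_1\nabla y_2)=\dv(\nabla\varrho+2\varrho\nabla V).
\]
The final condition holds because $(V,\varrho)(T)=(\overline V,\overline\varrho)(T)$.

Uniqueness is the argument of \cite{LL}. If $(\widetilde V,\widetilde\varrho)$ is another equilibrium, differentiation of $\int_G(V-\widetilde V)(\varrho-\widetilde\varrho)\,dx$ gives
\[
\iint_Q\Big[(\varrho+\widetilde\varrho)|\nabla(V-\widetilde V)|^2+\big(F(\varrho)-F(\widetilde\varrho)\big)(\varrho-\widetilde\varrho)\Big]+\int_G\big(g(\varrho)-g(\widetilde\varrho)\big)(\varrho-\widetilde\varrho)\Big|_{t=T}=0.
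\]
Hence $\nabla V=\nabla\widetilde V$, then $\varrho=\widetilde\varrho$, and finally $V=\widetilde V$.
\end{proof}

\subsection{Finitely many followers}

Put $S=\chi_{\cO_d}\operatorname{diag}(1,q)$, and denote the inner product of $L^2(Q)$ by $\langle\cdot,\cdot\rangle$. For $w\in\mathscr H_i$, let $Y=\Lambda_iw$ be the adapted solution of $\partial_tY-\Delta Y=AY+e_1w\chi_{G_i}$ with zero initial and boundary values. By convexity, $(v_i)$ is a Nash equilibrium if and only if
\begin{equation}\label{foc}
\E\langle S(y-y^i_d),\Lambda_iw\rangle+\frac{\beta_i}{\alpha_i}\langle v_i,w\rangle_{\mathscr H_i}=0\qquad\text{for all }w\in\mathscr H_i,\ 1\le i\le m.
\end{equation}

\begin{prop}\label{propnash}
For all $\alpha_i,\beta_i>0$, each leader control has a unique Nash equilibrium. It is a continuous affine function of the leader control.
\end{prop}

\begin{proof}
We have $y=y^{\rm free}+\sum_j\Lambda_jv_j$, where $y^{\rm free}$ does not depend on the followers. The sum of the conditions \eqref{foc} is a variational equation on $\mathscr H_1\times\dots\times\mathscr H_m$ with bilinear form
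\[
\E\Big\langle S\sum_j\Lambda_jv_j,\sum_i\Lambda_iw_i\Big\rangle+\sum_i\frac{\beta_i}{\alpha_i}\langle v_i,w_i\rangle_{\mathscr H_i}.
\]
This form is bounded and coercive, so the Lax--Milgram theorem applies.
\end{proof}

\subsection{A common form for the optimality systems}

Both problems lead to a deterministic control problem for $\eta=(\eta',\eta'')$ with values in $\R^n\times\R^n$:
\begin{equation}\label{lin}
\begin{cases}
\cP\eta:=\partial_t\eta-\sD\Delta\eta-\sM^\top\eta=f+\sC^\top u&\text{in }Q,\\
\eta'(0)+R\eta''(0)=r,\qquad\eta(T)=0&\text{in }G.
\end{cases}
\end{equation}
Here $\sD=\operatorname{diag}(I_n,-I_n)$, $\sM$ is a bounded matrix function, $\sC$ is a bounded row vector, $R\in L^\infty(G)$, and the scalar control $u$ is supported in $[0,T]\times\overline\omega$ for a ball $\omega\Subset G$. The two cases are as follows.

\medskip\noindent\textbf{Case 1} (the linearization of \eqref{hc} at $\overline y$). We take $n=1$, Neumann conditions, $\mathcal V=H^1(G)$, $\omega\subset G_0$, and
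\[
\sC=(-\overline y_1,\overline y_2),\qquad\ell=(\overline y_2,\overline y_1)^\top,\qquad\sM=-F(t,x,\overline\varrho)\sD+\partial_\varrho F(t,x,\overline\varrho)\,\ell\,\sC,\qquad R=\frac{\overline y_1(0)}{\overline y_2(0)}.
\]

\noindent\textbf{Case 2} (one sample of the optimality system for \eqref{Ji}). We take $n=2$, Dirichlet conditions, $\mathcal V=H^1_0(G)$, $\omega\subset\cO_0$, $R=0$, $\sC=(1,0,0,0)$, and
\[
\sM=\begin{pmatrix}A^\top&-S\\-b\,e_1e_1^\top&-A\end{pmatrix},\qquad b=\sum_{i=1}^m\frac{\alpha_i}{\beta_i}\chi_{G_i}.
\]
Here $A$ ranges over the set $\mathcal K$ of deterministic matrix functions that satisfy \eqref{sign} and whose entries are bounded by a fixed constant. The constant is chosen so that almost every sample of the coefficient in \eqref{spde} lies in $\mathcal K$. The set $\mathcal K$ is weak-$*$ sequentially compact in $L^\infty(Q)$. \emph{All constants below are independent of $A\in\mathcal K$.}

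\medskip
The adjoint operator is
\[
\cL z=\partial_tz+\sD\Delta z+\sM z,\qquad z=(z',z''),
\]
so $z'$ is a backward and $z''$ a forward unknown. In Case 1, the equation for $\overline y$ gives
\begin{equation}\label{ell}
\sC\ell=0,\qquad\cL\ell=0,
\end{equation}
which expresses conservation of mass. In Case 2 we write $z=(\phi_1,\phi_2,h_1,h_2)$, and
\begin{equation}\label{adj}
\cL z=\big(\partial_t\phi+\Delta\phi+A^\top\phi-Sh,\ \ \partial_th-\Delta h-Ah-b\phi_1e_1\big).
\end{equation}

We regard $\Delta$ as an operator from $\mathcal V$ to $\mathcal V^*$. For $0<T'\le T$, let $\cW(T')$ be the space of all $z\in L^2(0,T';\mathcal V^{2n})$ with $\partial_tz+\sD\Delta z\in L^2((0,T')\times G)$. With the graph norm it is a separable Hilbert space. It embeds continuously in $C([0,T'];L^2(G))$ and compactly in $L^2((0,T')\times G)$. Let $\cW_R(T')$ be the subspace on which $z''(0)=Rz'(0)$, and put
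\[
\pi_z(f,r)=\langle z,f\rangle+\int_Gz'(0)\cdot r\,dx.
\]

\begin{lm}\label{dual}
Let $\eta,u,f$ and $r$ be square integrable, and suppose that
\begin{equation}\label{transp}
\langle\cL z,\eta\rangle+\langle\sC z,u\rangle=-\pi_z(f,r)\qquad\text{for all }z\in\cW_R(T).
\end{equation}
Then $\eta\in C([0,T];L^2(G)^{2n})\cap L^2(0,T;\mathcal V^{2n})$, and $\eta$ solves \eqref{lin}.
\end{lm}

\begin{proof}
Put $H=\sM^\top\eta+\sC^\top u+f$. Solve $\partial_t\widetilde\eta-\sD\Delta\widetilde\eta=H$, first for $\widetilde\eta''$ with $\widetilde\eta''(T)=0$ and then for $\widetilde\eta'$ with $\widetilde\eta'(0)=r-R\widetilde\eta''(0)$. Integration by parts and \eqref{transp} give
\[
\langle\partial_tz+\sD\Delta z,\widetilde\eta-\eta\rangle=\int_Gz'(T)\cdot\widetilde\eta'(T)\,dx\qquad\text{for all }z\in\cW_R(T).
\]
The source $\partial_tz+\sD\Delta z$ and the value $z'(T)$ can be prescribed freely in $L^2$. Hence $\widetilde\eta=\eta$ and $\widetilde\eta'(T)=0$.
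\end{proof}

\section{Carleman estimates for forward--backward systems}\label{sec3}

\subsection{Some preliminaries}

In this subsection and the next, the horizon is any $T'\in(0,T]$, and the constants do not depend on it. We write
\[
\tau=T'-t,\qquad\gamma=\frac1t+\frac1\tau,\qquad[z]=(|z|^2+|\nabla z|^2)^{1/2}.
\]
The norms of $L^2((0,T')\times G)$ and $L^2((0,T')\times\mathcal B)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_{\mathcal B}$. We fix a ball $\omega_0\Subset\omega$.

We use the Fursikov--Imanuvilov inequality \cite{FI} in the following form; see \cite{FCG} for Dirichlet and \cite{FGGP} for Neumann conditions. There are a positive function $a\in C^2(\overline G)$ with $\min a>\frac45\max a$ and constants $C,k_0$ such that
\begin{equation}\label{FI}
\|(k\gamma)^{3/2}e^{-ka\gamma}\zeta\|+\|(k\gamma)^{1/2}e^{-ka\gamma}\nabla\zeta\|\le C\Big(\|e^{-ka\gamma}H\|+\|(k\gamma)^{3/2}e^{-ka\gamma}\zeta\|_{\omega_0}\Big)
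\end{equation}
for all $k\ge k_0$ and all weak solutions of $\partial_t\zeta\pm\Delta\zeta=H\in L^2$ with the homogeneous boundary condition. The first large parameter of these references is $kT'$. The second is fixed so large that the condition on $a$ holds, which is possible because $\min a/\max a$ tends to $1$ as it grows.

\begin{lm}\label{glob}
There exist $C>0$ and exponents $0<\frac45\mu<\lambda_1<\mu$ such that every $z\in\cW(T')$ satisfies
\[
\|e^{-\mu\gamma}[z]\|\le C\big(\|e^{-\lambda_1\gamma}\cL z\|+\|e^{-\lambda_1\gamma}z\|_{\omega_0}\big).
\]
\end{lm}

\begin{proof}
Apply \eqref{FI} to each component. Since $\gamma\ge4/T$, a fixed large $k$ absorbs the term $\sM z$. Take $\mu=k\max a$, and take $\lambda_1$ slightly smaller than $k\min a$.
\end{proof}

Lemma \ref{glob} observes all components of $z$. The rest of this section replaces them by the scalar $\sC z$.

\subsection{A local estimate with one observation}

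We start with a model problem in variables $(s,X)\in\R\times\R^N$. For constants $\sigma>0$ and $x_0,\mathbf p\in\R^N$, put
\[
E_\pm=\partial_s+x_0\cdot\nabla+\sigma\pm\big(\Delta+2\mathbf p\cdot\nabla+|\mathbf p|^2\big),
\]
and define
\begin{align*}
\text{Case 1:}\quad&\mathcal Qw=(E_+w_1,\ E_-w_2),&&\sC w=\overline y_2w_2-\overline y_1w_1,\\
\text{Case 2:}\quad&\mathcal Qw=(E_+w_1+a_{21}w_2-w_3,\ E_+w_2-qw_4,\ E_-w_3-a_{12}w_4,\ E_-w_4),&&\sC w=w_1.
\end{align*}
We denote the norm and inner product of $L^2(ds\,dX)$ by $|\cdot|_2$ and $(\cdot,\cdot)$.

\begin{lm}\label{model}
Let $K\ge1$. Suppose that $\sigma\in[1/K,K]$ and $|x_0|,|\mathbf p|,q\le K$. Suppose also that $\overline y_1,\overline y_2$ (in Case 1) or $\varsigma_1a_{21},\varsigma_2a_{12}$ (in Case 2) are measurable functions of $(s,X)$ with values in $[1/K,K]$ on the support of $w$. If $w$ has compact support and $w,\partial_sw,D_X^2w\in L^2$, then
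\[
|w|_2+|\nabla w|_2\le C(K)\big(|\mathcal Qw|_2+|\sC w|_2\big).
\]
\end{lm}

\begin{proof}
The operators $E_\pm$ are Fourier multipliers, so $|E_\pm^*\zeta|_2=|E_\pm\zeta|_2$. Moreover, $E_++E_+^*+E_-+E_-^*=4\sigma$. Therefore
\[
4\sigma(\zeta_1,\zeta_2)=\big((E_++E_+^*)\zeta_1,\zeta_2\big)+\big(\zeta_1,(E_-+E_-^*)\zeta_2\big),
\]
which gives the almost orthogonality estimate
\begin{equation}\label{orth}
2\sigma|(\zeta_1,\zeta_2)|\le|E_+\zeta_1|_2|\zeta_2|_2+|\zeta_1|_2|E_-\zeta_2|_2.
\end{equation}
The symbol of $E_\pm$ has real part $\sigma\pm(|\mathbf p|^2-|\xi|^2)$, and $E_+-E_-$ contains no derivative in $s$. Hence
\begin{equation}\label{ellip}
|\nabla\zeta|_2+|\Delta\zeta|_2\le C(|E_\pm\zeta|_2+|\zeta|_2),\qquad|E_+\zeta|_2\le C(|E_-\zeta|_2+|\zeta|_2).
\end{equation}
Put $\varepsilon=|\mathcal Qw|_2+|\sC w|_2$. By \eqref{ellip} it suffices to prove $|w|_2\le C\varepsilon$. We may assume that $|w|_2=1$ and $\varepsilon\le1$, and we have to bound $\varepsilon$ from below.

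In Case 1, \eqref{orth} gives $|(w_1,w_2)|\le C\varepsilon$. Since
\[
\big((\overline y_1/\overline y_2)w_1,w_1\big)=(w_2,w_1)-(\sC w/\overline y_2,w_1),
\]
we get $|w_1|_2^2\le C\varepsilon$. Also $|w_2|_2\le C(|w_1|_2+\varepsilon)$. Thus $1\le C\varepsilon$.

In Case 2, write $\mathcal Qw=(f_1,f_2,f_3,f_4)$. First,
\[
(a_{12}w_4,w_4)=(w_3,E_-^*w_4)-(f_3,w_4),\qquad|E_-^*w_4|_2=|f_4|_2,
\]
so $|w_4|_2^2\le C\varepsilon$. It follows that $|E_+w_2|_2+|E_-w_3|_2\le C\varepsilon^{1/2}$, and \eqref{orth} gives $|(w_2,w_3)|\le C\varepsilon^{1/2}$. Next,
\[
(a_{21}w_2,w_2)=(f_1+w_3,w_2)-(w_1,E_+^*w_2),
\]
so $|w_2|_2^2\le C\varepsilon^{1/2}$. Finally,
\[
|w_3|_2^2=(a_{21}w_2-f_1,w_3)+(w_1,E_+^*w_3),
\]
where $|E_+^*w_3|_2\le C$ by \eqref{ellip}. Hence $|w_3|_2^2\le C(|w_2|_2^2+\varepsilon)$. Since $|w_1|_2\le\varepsilon$, we obtain $1\le C\varepsilon^{1/2}$.
\end{proof}

The next estimate is the main tool of the paper. Its point is that $\mu_*$ may be arbitrarily large.

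\begin{prop}\label{local}
Let $0<\lambda<\lambda_1<\mu_*$. There exists $\delta_0>0$ with the following property. Suppose that $z$, $\nabla z$ and $\partial_tz+\sD\Delta z$ belong to $L^2((-\infty,T')\times\omega)$, and that $z=0$ for $t<\max(0,T'-\delta_0)$. Then
\begin{equation}\label{locest}
\|e^{-\lambda_1/\tau}z\|_{\omega_0}\le\|e^{-\mu_*/\tau}[z]\|_\omega+\|e^{-\lambda/\tau}\cL z\|_\omega+\|e^{-\lambda/\tau}\sC z\|_\omega.
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1. Conjugation and rescaling.}
Choose a ball $\omega_1$ with $\omega_0\Subset\omega_1\Subset\omega$, and $\theta\in C_c^\infty(\omega;[0,1])$ equal to $1$ on $\omega_1$. Choose $\psi\in C^\infty(\R^N)$ such that
\[
\psi\ge\tfrac12(\lambda+\lambda_1)\ \text{ in }\R^N,\qquad\psi=\tfrac12(\lambda+\lambda_1)\ \text{ in }\omega_0,\qquad\psi=\mu_*+1\ \text{ outside }\omega_1.
\]
Let $\kappa=(0,0)$ in Case 1 and $\kappa=(0,1,1,2)$ in Case 2. Set
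\[
s=1/\tau,\qquad X=sx,\qquad\Theta=\operatorname{diag}(s^{-2\kappa_j}),\qquad w(s,X)=\theta(x)e^{-s\psi(x)}\Theta z(t,x).
\]
Then $w$ is supported in $\{s\ge1/\delta_0,\ X/s\in\omega\}$, and $ds\,dX=s^{N+2}dt\,dx$. We have $w,\nabla_Xw\in L^2$, and $\partial_sw,D^2_Xw\in L^2_{\rm loc}$ by interior regularity. Also $\sC w=\theta e^{-s\psi}\sC z$.

Since $\partial_t=s^2(\partial_s+x\cdot\nabla_X)$ and $\nabla_x=s\nabla_X$, the function $H:=s^{-2}e^{-s\psi}\Theta\cL(\theta z)$ equals
\[
\Big(\partial_s+x\cdot\nabla_X+\psi+\frac2s\operatorname{diag}\kappa\Big)w+\sD\Big(\Delta_X+2\nabla\psi\cdot\nabla_X+|\nabla\psi|^2+\frac{\Delta\psi}s\Big)w+s^{-2}\Theta\sM\Theta^{-1}w.
\]
The entries of the last matrix are $s^{2(\kappa_l-\kappa_j-1)}\sM_{jl}$. In Case 1 they are $O(s^{-2})$. In Case 2, by \eqref{adj}, we have in $\omega$
\[
\sM_{14}=0,\qquad\sM_{12}=a_{21},\qquad\sM_{13}=-1,\qquad\sM_{24}=-q,\qquad\sM_{34}=-a_{12}.
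\]
The last four entries carry the power $s^0$, and all entries not listed contribute $O(s^{-2})$. Let $\mathcal Q_{x_0}$ denote the model operator with $\sigma=\psi(x_0)$ and $\mathbf p=\nabla\psi(x_0)$, whose measurable coefficients are the original ones written in the variables $(s,X)$. For every $x_0\in\omega$ we have obtained the pointwise bound
\begin{equation}\label{freeze}
|\mathcal Q_{x_0}w-H|\le C\big(\delta_0+|X/s-x_0|\big)\big(|w|+|\nabla_Xw|\big).
\end{equation}

\noindent\textbf{Step 2. Localization.}
Take $\zeta\in C_c^\infty((-1,1)^{1+N})$ with $\sum_{j\in\mathbb Z^{1+N}}\zeta(\cdot-j)^2=1$, and put $\zeta_j=\zeta(\delta_0^{1/2}\,\cdot-j)$, where $\delta_0\le1$. Any two points in the support of $\zeta_j$ and of $w$ satisfy
\[
\Big|\frac Xs-\frac{\widetilde X}{\widetilde s}\Big|\le\frac{|X-\widetilde X|}s+\frac{|\widetilde X|}{\widetilde s}\,\frac{|s-\widetilde s|}s\le C\delta_0^{1/2}.
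\]
Let $x_j$ be the value of $X/s$ at one such point. The first and second derivatives of $\zeta_j$ are $O(\delta_0^{1/2})$, so \eqref{freeze} gives
\[
|\mathcal Q_{x_j}(\zeta_jw)-\zeta_jH|\le C\delta_0^{1/2}\big(|w|+|\nabla_Xw|\big)\chi_{\operatorname{supp}\zeta_j}.
\]
Apply Lemma \ref{model} to each $\zeta_jw$, square and sum. The supports have bounded overlap, and $\sum_j|\nabla_X(\zeta_jw)|^2\ge|\nabla_Xw|^2$. Thus
\[
|w|_2^2+|\nabla_Xw|_2^2\le C\big(|H|_2^2+|\sC w|_2^2\big)+C\delta_0\big(|w|_2^2+|\nabla_Xw|_2^2\big),
\]
with $C$ independent of $\delta_0$. For small $\delta_0$ we conclude that $|w|_2\le C(|H|_2+|\sC w|_2)$.

\smallskip\noindent\textbf{Step 3. Return to the original variables.}
The commutator $\cL(\theta z)-\theta\cL z$ is bounded by $C[z]$ and is supported where $\psi=\mu_*+1$. Moreover, $\psi>\lambda$ everywhere and $\psi<\lambda_1$ in $\omega_0$, with fixed margins. Since $s\ge1/\delta_0$, these margins absorb the constants and all powers of $s$ when $\delta_0$ is small. This proves \eqref{locest}.
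\end{proof}

\subsection{A global estimate with one observation}

From now on $T'=T$, unless stated otherwise. We take $\lambda_1$ and $\mu$ from Lemma \ref{glob}, fix $\lambda\in(\frac45\mu,\lambda_1)$, and put
\[
I(z)^2=|z(0)|^2_{L^2(G)}+\|e^{-\mu/\tau}[z]\|^2,\qquad\obs(z)^2=\|e^{-\lambda/\tau}\cL z\|^2+\|e^{-\lambda/\tau}\sC z\|^2_\omega.
\]

\begin{thm}\label{carl}
There exist $T_1<T$ and $C>0$ such that every $z\in\cW_R(T)$ satisfies
\begin{equation}\label{carlest}
I(z)\le C\big(\obs(z)+|z|_{L^2((0,T_1)\times G)}\big).
\end{equation}
\end{thm}

\begin{proof}
Let $\delta_0$ correspond to $\mu_*=\mu+1$, let $\delta\le\min(\delta_0,T/4)$, and put $T_1=T-\delta/2$. Take a cutoff $\zeta(t)\in[0,1]$ equal to $0$ for $t\le T-\delta$ and to $1$ for $t\ge T_1$. Let $I_1$ be the norm of $e^{-\mu/\tau}[z]$ in $L^2((T/2,T)\times G)$. Lemma \ref{glob}, followed by Proposition \ref{local} for $\zeta z$, gives
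\begin{align*}
I_1&\le C\big(\obs(z)+\|e^{-\lambda_1/\tau}\zeta z\|_{\omega_0}+|z|_{L^2((0,T_1)\times G)}\big)\\
&\le C\obs(z)+Ce^{-1/\delta}I_1+C_\delta|z|_{L^2((0,T_1)\times G)},
\end{align*}
where $C$ does not depend on $\delta$. We fix $\delta$ so that $Ce^{-1/\delta}\le1/2$.

It remains to treat $(0,T/2)$. The energy estimate for $z'$, multiplied by a cutoff that vanishes at $3T/4$, bounds $|z'(0)|_{L^2(G)}$ and $|\nabla z'|_{L^2((0,T/2)\times G)}$ by the norms of $z$ and $\cL z$ in $L^2((0,3T/4)\times G)$. Since $z''(0)=Rz'(0)$, the forward energy estimate gives the same bound for $z''$.
\end{proof}

\section{Main controllability results}\label{sec4}

\subsection{Observability and linear controllability}

We call $z$ an \emph{invisible solution} if $z\in\cW_R(T')$ for all $T'<T$, $\cL z=0$ in $Q$, and $\sC z=0$ in $(0,T)\times\omega$.

In Case 1 we need bounded controls. Let $\mathscr Y$ be the Banach space of pairs $(f,r)$ with finite norm $|e^{\mu/\tau}f|_{L^\infty(Q)}+|r|_{L^\infty(G)}$. If $I(z)<\infty$, then $\pi_z$ is continuous on $\mathscr Y$.

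\begin{prop}\label{prop1}
In Case 1 there is a finite-dimensional space $\mathcal N$ of invisible solutions with $I(z)<\infty$ for which the following holds. If $(f,r)\in\mathscr Y$ and $\pi_z(f,r)=0$ for all $z\in\mathcal N$, then \eqref{lin} has a solution with
\begin{equation}\label{linf}
|\eta|+|u|\le Ce^{-\mu/(2\tau)}|(f,r)|_{\mathscr Y}\quad\text{in }Q.
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1. A square integrable solution.}
The functions that lie in $\cW_R(T')$ for all $T'<T$ and have finite norm $(I^2+\obs^2)^{1/2}$ form a Hilbert space. Let $\mathcal Z$ be the closure of $\cW_R(T)$ in this space, and let $\mathcal N=\{z\in\mathcal Z:\obs(z)=0\}$. Estimate \eqref{carlest} holds on $\mathcal Z$, and $\mathcal Z$ is mapped compactly into $L^2((0,T_1)\times G)$. By Peetre's lemma, $\mathcal N$ has finite dimension and $\obs$ is an equivalent norm on its orthogonal complement.

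Let $|(f,r)|_{\mathscr Y}\le1$. The functional $z\mapsto-\pi_z(f,r)$ vanishes on $\mathcal N$. It is therefore represented, with respect to the bilinear form associated with $\obs^2$, by some $\widehat z\in\mathcal Z$ with $I(\widehat z)+\obs(\widehat z)\le C$. The pair
\[
\eta=e^{-2\lambda/\tau}\cL\widehat z,\qquad u=e^{-2\lambda/\tau}\chi_\omega\sC\widehat z
\]
satisfies \eqref{transp}, and so it solves \eqref{lin}.

\smallskip\noindent\textbf{Step 2. The pointwise bound.}
Let $U=(e^{\lambda/\tau}\eta,e^{-\lambda/\tau}\widehat z)$. By \eqref{lin} and the relation $\cL\widehat z=e^{2\lambda/\tau}\eta$, each component of $U$ solves a Neumann heat equation whose source is bounded by $C(\tau^{-2}|U|+1)$. The components coming from $\eta_2,\widehat z_1$ are backward. Those coming from $\eta_1,\widehat z_2$ are forward, with
\begin{equation}\label{init}
\eta_1(0)=r-R\eta_2(0),\qquad\widehat z_2(0)=R\widehat z_1(0).
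\end{equation}
By Step 1, $|U|_{L^2((0,t)\times G)}\le Ce^{(\mu-\lambda)/\tau}$.

Put $n_p(t)=\sup_{0\le t'\le t}|U(t')|_{L^p(G)}$, and define $t^+$ by $1/(T-t^+)=1/\tau+1$. Then $t^+-t\ge\tau^2/C$. Apply Duhamel's formula to the backward components, starting from a time in $(t,t^+)$ at which $|U|^2_{L^2(G)}$ does not exceed its mean over that interval. Then apply it to the forward components, starting from \eqref{init}. This gives
\[
n_2(t)\le C\big(\tau^{-2}|U|_{L^2((0,t^+)\times G)}+1\big).
\]
If $1/p-1/\widetilde p=1/(2N)$, the Neumann heat semigroup maps $L^p$ to $L^{\widetilde p}$ with norm at most $Ct^{-1/4}$ for $t\le T$. The same argument, with the backward components started at $t^+$, gives
\[
n_{\widetilde p}(t)\le C\big(\tau^{-2}n_p(t^+)+1\big).
\]
After $N$ steps we obtain $n_\infty(t)\le C\tau^{-2N-2}e^{(\mu-\lambda)/\tau}$. Now $|\eta|+|u|\le Ce^{-\lambda/\tau}|U|$ and $2\lambda-\mu>\frac35\mu$, so \eqref{linf} follows.
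\end{proof}

In Case 2 the compact remainder can be removed.

\begin{prop}\label{prop2}
In Case 2 there exists $C>0$ such that $I(z)\le C\obs(z)$ for all $A\in\mathcal K$ and all $z\in\cW_R(T)$.
\end{prop}

\begin{proof}
\textbf{Step 1. Every invisible solution is zero.}
Let $z=(\phi,h)$ be invisible. The first equation in \eqref{adj} gives $a_{21}\phi_2=h_1$ in $(0,T)\times\omega$, so $|\phi_2|\le|h_1|/a_0$ there. Since $h(0)=0$ and $z$ is continuous with values in $L^2(G)$, we get $z(0)=0$ in $\omega$. Extending $z$ by zero to $t<0$ therefore creates no singular term in $\omega$.

We work on a short horizon $T'<T$, with $\tau$ and $\gamma$ defined accordingly, and take $\mu_*=6\mu+1$. If $T'\le\delta_0$, then Lemma \ref{glob} and Proposition \ref{local} give
\begin{equation}\label{loop}
I_0:=\|e^{-\mu\gamma}[z]\|\le C\|e^{-\lambda_1/\tau}z\|_{\omega_0}\le C\|e^{-\mu_*/\tau}[z]\|.
\end{equation}
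On $(T'/4,T')$ we have $\gamma\le5/\tau$, and hence $e^{-\mu_*/\tau}\le e^{-1/T'}e^{-\mu\gamma}$. For $t_1\in(T'/4,T'/2)$, the energy estimates and $h(0)=0$ give
\[
\sup_{[0,t_1]}|z|^2_{L^2(G)}+\int_0^{t_1}|\nabla z|^2_{L^2(G)}dt\le C|\phi(t_1)|^2_{L^2(G)}+CT'\sup_{[0,t_1]}|z|^2_{L^2(G)}.
\]
For small $T'$ the last term is absorbed. We average over $t_1$ and use $\gamma\le6/T'$ on $(T'/4,T'/2)$ to get
\[
\big|[z]\big|_{L^2((0,T'/4)\times G)}\le C(T')^{-1/2}e^{6\mu/T'}I_0.
\]
Since $e^{-\mu_*/\tau}\le e^{-\mu_*/T'}$, estimate \eqref{loop} becomes $I_0\le C(T')^{-1/2}e^{-1/T'}I_0$. Thus $z=0$ on $[0,T']$ whenever $T'$ is below a threshold independent of $A\in\mathcal K$. In particular $h(T')=0$, and the argument can be restarted at $T'$ with the same threshold. Hence $z=0$ in $Q$.

\smallskip\noindent\textbf{Step 2. Compactness.}
If the proposition fails, there are $A_k\in\mathcal K$ and $z_k\in\cW_R(T)$ with $I(z_k)=1$ and $\obs(z_k)\to0$, where $\obs$ is computed with $A_k$. Along a subsequence, $A_k\to A\in\mathcal K$ weakly-$*$, and for each $T'<T$ we have $z_k\to z$ weakly in $\cW_R(T')$ and strongly in $L^2((0,T')\times G)$. The zero order terms then converge weakly, so $z$ is invisible for $A$. By \eqref{carlest}, $|z|_{L^2((0,T_1)\times G)}\ge1/C$. This contradicts Step 1.
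\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We use the following known form of the second order open mapping theorem \cite{Ava,AgSa}, and include its short proof.

\begin{lm}\label{open}
Let $\mathscr X,\mathscr Y$ be Banach spaces, and let $\mathcal E$ be a $C^2$ map from a neighborhood of $0\in\mathscr X$ to $\mathscr Y$ with $\mathcal E(0)=0$. Suppose that the range of $\mathcal T=\mathcal E'(0)$ is the kernel of a continuous linear surjection $\pi:\mathscr Y\to\R^d$, and put $B=\pi\mathcal E''(0)$. Assume that some $\xi\in\ker\mathcal T$ satisfies
\begin{equation}\label{regzero}
B(\xi,\xi)=0,\qquad B(\xi,\ker\mathcal T)=\R^d.
\end{equation}
Then every small $Y\in\mathscr Y$ is of the form $\mathcal E(w)$ with $|w|_{\mathscr X}\le C|Y|^{1/2}_{\mathscr Y}$.
\end{lm}

\begin{proof}
Let $P$ be a bounded projection of $\mathscr Y$ onto $\ker\pi$. As $\varepsilon\to0$, the maps
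\[
\mathcal G_\varepsilon(w)=\big(\varepsilon^{-1}P\mathcal E(\varepsilon w),\ 2\varepsilon^{-2}\pi\mathcal E(\varepsilon w)\big)\in\ker\pi\times\R^d
\]
converge in $C^1$, on bounded sets, to $w\mapsto(\mathcal Tw,B(w,w))$. By \eqref{regzero}, the limit vanishes at $\xi$ and has a surjective derivative there. By Graves' theorem \cite{Gra}, for all small $\varepsilon$ the image under $\mathcal G_\varepsilon$ of the unit ball centered at $\xi$ contains a fixed ball centered at $0$. It remains to take $\varepsilon=C|Y|_{\mathscr Y}^{1/2}$ with $C$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\textbf{Step 1. The nonlinear map.}
Fix $e=(e_*,0)^\top$ with $e_*\in C_c^\infty(Q)$, $e_*\ge0$ and $e_*\ne0$. We add an artificial source $ce$, $c\in\R$, to \eqref{hc}; it will turn out to vanish. Let $\mathscr X$ be the space of triples $(\eta,u,c)$ such that $\eta\in C([0,T];L^2(G)^2)\cap L^2(0,T;H^1(G)^2)$, $u$ vanishes outside $\omega$, and the norm
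\[
|e^{\mu/(2\tau)}(\eta,u)|_{L^\infty(Q)}+|e^{\mu/\tau}(\cP\eta-\sC^\top u)|_{L^\infty(Q)}+|c|
\]
is finite. This norm bounds $\eta(0)$ in $L^\infty(G)$ and forces $\eta(T)=0$. It therefore controls the energy norm of $\eta$, and $\mathscr X$ is a Banach space.

With $y=\overline y+\eta$, define
\begin{align*}
\mathcal E(\eta,u,c)&=\Big(\partial_ty-\sD\Delta y+\big(F(t,x,y_1y_2)+u\big)\sD y+ce,\ \ \frac{y_1(0)y_2(0)-\overline\varrho(0)}{\overline y_2(0)}\Big)\\
&=\mathcal T(\eta,u,c)+\Big(u\sD\eta+\mathcal R(t,x,\eta),\ \ \frac{\eta_1(0)\eta_2(0)}{\overline y_2(0)}\Big),
\end{align*}
where
\[
\mathcal T(\eta,u,c)=\big(\cP\eta-\sC^\top u+ce,\ \eta_1(0)+R\eta_2(0)\big).
\]
The remainder $\mathcal R$ is smooth in $\eta$ near $0$, uniformly in $(t,x)$, and $\mathcal R$ and $\partial_\eta\mathcal R$ vanish at $\eta=0$. The weight in $\mathscr Y$ is the square of the weight on $(\eta,u)$. Hence $\mathcal E$ is of class $C^2$ from a neighborhood of $0\in\mathscr X$ to $\mathscr Y$, and $\mathcal E'(0)=\mathcal T$.

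\smallskip\noindent\textbf{Step 2. The directions missed at first order.}
By Proposition \ref{prop1}, the range of $\mathcal T$ contains $\bigcap_{z\in\mathcal N}\ker\pi_z$. It is therefore equal to $\bigcap_{z\in\mathcal N_0}\ker\pi_z$, where $\mathcal N_0=\{z\in\mathcal N:\pi_z\mathcal T=0\}$. Let $z^1,\dots,z^d$ be a basis of $\mathcal N_0$ and let $\pi=(\pi_{z^1},\dots,\pi_{z^d})$. This map is onto, because $z\mapsto\pi_z$ is injective. If $d=0$, then \eqref{regzero} holds with $\xi=0$, and we pass to Step 5. Assume $d\ge1$.

Each $z\in\mathcal N_0$ is smooth in $Q$ by interior regularity. Since $\sC z=0$ in $(0,T)\times\omega$, we have $z=\varphi_z\ell$ there, for a smooth scalar function $\varphi_z$. We claim that
\begin{equation}\label{inj}
\nabla\varphi_z=0\ \text{ in }(0,T)\times\omega\quad\Longrightarrow\quad z=0.
\end{equation}
Indeed, in that case \eqref{ell} gives $0=\cL z=(\partial_t\varphi_z)\ell$ in $\omega$, so $\varphi_z$ is a constant $c_0$. The function $z-c_0\ell$ is annihilated by $\cL$ and vanishes in $\omega$. By Lemma \ref{glob} on each $(0,T')$, it vanishes in $Q$. Finally, $0=\pi_z\mathcal T(0,0,1)=c_0\langle\overline y_2,e_*\rangle$ gives $c_0=0$.

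Put $\Phi=(\varphi_{z^1},\dots,\varphi_{z^d})$. By \eqref{inj}, the vectors $(\mathbf n\cdot\nabla)\Phi(t,x)$, with $|\mathbf n|=1$ and $(t,x)\in(0,T)\times\omega$, span $\R^d$.

\smallskip\noindent\textbf{Step 3. Travelling waves.}
Let $\theta\in C_c^\infty((0,T)\times\omega)$ be real and let $|\mathbf n|=1$. For large $k$, put
\[
\Psi_k=k^2t+k\,\mathbf n\cdot x,\qquad u^k=k^{3/2}\theta\cos\Psi_k.
\]
For smooth $\zeta$ with values in $\mathbb C^2$,
\[
e^{-i\Psi_k}\cP(e^{i\Psi_k}\zeta)=k^2(i+\sD)\zeta-2ik\,\sD(\mathbf n\cdot\nabla)\zeta+\cP\zeta.
\]
The matrix $i+\sD$ is invertible. Define $\zeta_{-1}=0$ and
\[
(i+\sD)\zeta_0=\theta\sC^\top,\qquad(i+\sD)\zeta_j=2i\,\sD(\mathbf n\cdot\nabla)\zeta_{j-1}-\cP\zeta_{j-2}\quad(j=1,2,3).
\]
Then $\eta^k=\operatorname{Re}\big(e^{i\Psi_k}\sum_{j=0}^3k^{-1/2-j}\zeta_j\big)$ is smooth and supported in $\operatorname{supp}\theta$. The triple $\xi^k=(\eta^k,u^k,0)$ satisfies
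\begin{equation}\label{wkb}
|\xi^k|_{\mathscr X}=O(k^{3/2}),\qquad|\mathcal T\xi^k|_{\mathscr Y}=O(k^{-5/2}).
\end{equation}
Up to errors of size $O(k^{-3/2})$, whose gradients are $O(k^{-1/2})$,
\[
\eta^k_1=-(2k)^{-1/2}\theta\,\overline y_1\cos\big(\Psi_k-\tfrac\pi4\big),\qquad\eta^k_2=-(2k)^{-1/2}\theta\,\overline y_2\cos\big(\Psi_k+\tfrac\pi4\big).
\]
The forward and backward responses are a quarter of a period apart, and this produces a net flux:
\begin{equation}\label{flux}
\eta^k_2\nabla\eta^k_1-\eta^k_1\nabla\eta^k_2=\tfrac12\theta^2\overline\varrho\,\mathbf n+O(k^{-1}).
\end{equation}

We now compute $B(\xi^k,\xi^k)$, where $B=\pi\mathcal E''(0)$. Since $\eta^k=O(k^{-1/2})$ and $\eta^k(0)=0$, only the term $u\sD\eta$ contributes in the limit:
\[
B(\xi^k,\xi^k)=2\iint_Q\Phi\,u^k\big(\overline y_2\eta^k_1-\overline y_1\eta^k_2\big)dx\,dt+O(k^{-1}).
\]
By \eqref{wkb}, we have $-\overline y_1u^k=(\partial_t-\Delta)\eta^k_1+O(k^{-1/2})$ and $\overline y_2u^k=(\partial_t+\Delta)\eta^k_2+O(k^{-1/2})$. Hence
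\[
u^k\big(\overline y_2\eta^k_1-\overline y_1\eta^k_2\big)=\partial_t(\eta^k_1\eta^k_2)-\dv\big(\eta^k_2\nabla\eta^k_1-\eta^k_1\nabla\eta^k_2\big)+O(k^{-1}).
\]
Integrating by parts and using \eqref{flux}, we obtain
\begin{equation}\label{limit}
\lim_{k\to\infty}B(\xi^k,\xi^k)=\iint_Q\theta^2\overline\varrho\,(\mathbf n\cdot\nabla)\Phi\,dx\,dt.
\end{equation}

\noindent\textbf{Step 4. Verification of \eqref{regzero}.}
By Step 2, $\R^d$ has a basis of the form $\mathbf b_j=(\mathbf n_j\cdot\nabla)\Phi(t_j,x_j)$, $1\le j\le d$. Put $\mathbf n_{d+j}=-\mathbf n_j$. Choose $\theta_1,\dots,\theta_{2d}$ with pairwise disjoint supports and $\iint_Q\theta_j^2\overline\varrho=1$, such that $\theta_j$ and $\theta_{d+j}$ are supported close to $(t_j,x_j)$. Let $\xi^k_j$ be the corresponding waves. Their supports are disjoint, so $B(\xi^k_j,\xi^k_l)=0$ for $j\ne l$.

The range of $\mathcal T$ is closed. By the open mapping theorem and \eqref{wkb}, there are $\widetilde\xi^k_j\in\ker\mathcal T$ with $|\widetilde\xi^k_j-\xi^k_j|_{\mathscr X}=O(k^{-5/2})$. Replacing $\xi^k_j$ by $\widetilde\xi^k_j$ changes the values of $B$ by $O(k^{-1})$. Take first the supports small and then $k$ large. By \eqref{limit}, the quadratic map
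\[
\R^{2d}\ni\mathbf a\longmapsto B\Big(\sum_j\mathbf a_j\widetilde\xi^k_j,\sum_j\mathbf a_j\widetilde\xi^k_j\Big)
\]
is then as close as we wish to $\mathbf a\mapsto\sum_{j\le d}(\mathbf a_j^2-\mathbf a_{d+j}^2)\mathbf b_j$. The latter map vanishes at $(1,\dots,1)$ and has a surjective derivative there. By the implicit function theorem, the former also has a zero $\mathbf a$ with surjective derivative. The element $\xi=\sum_j\mathbf a_j\widetilde\xi^k_j$ satisfies \eqref{regzero}.

\smallskip\noindent\textbf{Step 5. Conclusion.}
For $\varrho_0$ close to $\overline\varrho(0)$, Lemma \ref{open} provides $(\eta,u,c)\in\mathscr X$ with
\[
\mathcal E(\eta,u,c)=\Big(0,\frac{\varrho_0-\overline\varrho(0)}{\overline y_2(0)}\Big),\qquad|(\eta,u,c)|_{\mathscr X}\le C|\varrho_0-\overline\varrho(0)|_{L^\infty(G)}^{1/2}.
\]
If $\varepsilon_0$ is small, the components of $y=\overline y+\eta$ are bounded above and below by positive constants. Moreover, $y_1(0)y_2(0)=\varrho_0$ and $y(T)=\overline y(T)$. The equations for $y$ give
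\[
\int_G\overline\varrho(T)\,dx-\int_G\varrho_0\,dx=\int_0^T\frac d{dt}\int_Gy_1y_2\,dx\,dt=-c\,\langle y_2,e_*\rangle.
\]
Both masses equal $1$, so $c=0$. Thus $y$ solves \eqref{hc}, and Proposition \ref{propmfg} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
\textbf{Step 1. A samplewise solution.}
We work in Case 2. For each sample, let $p^i$ solve
\[
-\partial_tp^i-\Delta p^i=A^\top p^i+Sy^i_d,\qquad p^i|_\Sigma=0,\qquad p^i(T)=0.
\]
Since $\rho$ is increasing, the energy estimate gives $\rho(t)|p^i(t)|_{L^2(G)}\le C\|\rho\,y^i_d\|_{\cO_d}$. Put
\[
f=\Big(\sum_{i=1}^m\frac{\alpha_i}{\beta_i}\chi_{G_i}p^i_1,\,0,\,0,\,0\Big)^\top.
\]
Proposition \ref{prop2} applies to almost every sample with the same constant. Hence every $z\in L^2(\Omega;\cW_R(T))$, adapted or not, satisfies
\[
|\E\,\pi_z(f,y^0)|^2\le C\mathcal D\,\E\,I(z)^2\le C\mathcal D\,\E\big(\|\cL z\|^2+\|\sC z\|_\omega^2\big).
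\]
By the Hahn--Banach and Riesz theorems, there are $\eta,u\in L^2(\Omega\times Q)$, with $u$ vanishing outside $\omega$ and $\E(\|\eta\|^2+\|u\|^2)\le C\mathcal D$, such that \eqref{transp} holds in expectation for all these $z$, with $r=y^0$. Test with indicators of events times the elements of a countable dense subset of $\cW_R(T)$. It follows that \eqref{transp} holds almost surely. By Lemma \ref{dual}, $\eta=(\widetilde y,p)$ satisfies, with Dirichlet conditions,
\begin{equation}\label{sample}
\begin{cases}
\partial_t\widetilde y-\Delta\widetilde y=A\widetilde y+e_1\big(u+\sum_i\widetilde v_i\chi_{G_i}\big),&\widetilde y(0)=y^0,\quad\widetilde y(T)=0,\\
-\partial_tp-\Delta p=A^\top p+S\widetilde y,&p(T)=0,
\end{cases}
\end{equation}
where $\widetilde v_i=-\frac{\alpha_i}{\beta_i}(p_1-p^i_1)|_{G_i}$.

\smallskip\noindent\textbf{Step 2. Adapted controls.}
We follow the idea of \cite{LW}. Let $\Pi$ be the orthogonal projection onto adapted processes, so that $(\Pi\zeta)(t)=\E[\zeta(t)\,|\,\mathcal F_t]$ for a.e.\ $t$. It commutes with $\Delta$ and with multiplication by the adapted matrix $A$. Set
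\[
y(t)=\E[\widetilde y(t)\,|\,\mathcal F_t],\qquad u_1=\Pi u,\qquad v_i=\Pi\widetilde v_i.
\]
Let $\widetilde y^{(j)}$ and $y^{(j)}$ be the coefficients of $\widetilde y$ and $y$ in an orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\nu_j$. The process $y^{(j)}(t)-\int_0^t\Pi\partial_t\widetilde y^{(j)}dt'$ is a square integrable martingale, so its differential has the form $Z^{(j)}dW$. Since $y(T)=0$, It\^o's formula gives
\[
\E\int_0^T|Z^{(j)}|^2dt\le-2\,\E\int_0^Ty^{(j)}\cdot\Pi\partial_t\widetilde y^{(j)}dt\le\E\int_0^T\big(\nu_j|\widetilde y^{(j)}|^2+\nu_j^{-1}|\partial_t\widetilde y^{(j)}|^2\big)dt.
\]
By the energy estimate for \eqref{sample}, the sum over $j$ is at most $C\mathcal D$. Thus the $Z^{(j)}$ are the coefficients of some $(u_2,u_3)\in L^2_{\mathcal F}(0,T;L^2(G)^2)$. Applying $\Pi$ to \eqref{sample}, we see that $y$ solves \eqref{spde}, that $y(T)=0$, and that $J(u_1,u_2,u_3)\le C\mathcal D$.

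\smallskip\noindent\textbf{Step 3. The followers are at equilibrium.}
Let $w\in\mathscr H_i$. Both $w$ and $\Lambda_iw$ are adapted, so a samplewise integration by parts gives
\[
\E\langle S(y-y^i_d),\Lambda_iw\rangle=\E\langle S(\widetilde y-y^i_d),\Lambda_iw\rangle=\E\langle p_1-p^i_1,w\chi_{G_i}\rangle=-\frac{\beta_i}{\alpha_i}\langle v_i,w\rangle_{\mathscr H_i}.
\]
This is \eqref{foc}. By Proposition \ref{propnash}, the leader controls whose Nash equilibrium gives $y(T)=0$ form a closed affine subspace of $\mathscr U$, and we have shown that it is not empty. Its element of least norm is the required control.
\end{proof}

\section{Concluding remarks}\label{sec5}

Near the final time, a forward and a backward parabolic solution can be told apart from a single combination of them. We have drawn two consequences. A localized incentive controls a quadratic mean field game exactly near any positive classical equilibrium. Under a two-way sign condition, the coupled stochastic system of \cite{EO} is Stackelberg--Nash null controllable without a singular weight in the followers' costs and without large cost parameters.

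Several questions remain. Theorem \ref{thm1} is local, and its proof uses the quadratic Hamiltonian, the locality of the coupling and the absence of common noise. When $d=0$ in Step 2 of that proof, Graves' theorem applies directly and the exponent $1/2$ improves to $1$. We do not know for which equilibria, if any, $d$ is positive. For the system \eqref{spde}, we have not treated the case in which \eqref{sign}(ii) fails, nor distinct observation sets, nor localized diffusion controls.

\end{document}
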